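\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\T}{\mathcal{T}}

\title{Tensor neural networks and finite elements:\\ the maximum rank up to a linear term}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The rank that a tensor neural network needs to represent every multilinear finite element function on a mesh with $m_1\times\cdots\times m_n$ nodes is the maximum rank of tensors of that format. For all $n\geq3$ and all $m_i\geq2$, we prove that this number lies between $D/\delta$ and $D/\delta+n^C\delta$, over the real and the complex numbers. Here $D=\prod_i m_i$, $\delta=1+\sum_i(m_i-1)$, and $C$ is an absolute constant. In every fixed dimension, counting parameters therefore gives the maximum rank up to a term linear in the longest side of the mesh. The weights can be chosen to depend analytically on the function near zero. Among choices that are differentiable at zero, we show that a linear term is necessary, unless the trivial representation of rank $D/\max_i m_i$ is smaller.
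\end{abstract}

\section{Introduction}
The relation between neural networks (NNs) and finite elements is by now well understood for fully-connected architectures. Linear finite element functions are deep ReLU NNs \cite{he}, and \cite{jin} represents them weakly with two hidden layers. It was later shown that two hidden layers reproduce every ReLU NN exactly \cite{brunck}, while \cite{hu} treats higher-order elements with other activations. Less is known for tensor neural networks (TNNs) \cite{mionet,wang}, which are sums of products of low-dimensional networks. By \cite[Theorem 2]{jin}, a TNN represents all the multilinear finite element functions on a mesh with $m_1\times\cdots\times m_n$ nodes once its rank reaches the maximum rank $r$ of tensors of this format. That paper notes that $r$ is unknown, so the size of the network is left undetermined.

Such a tensor has $D=\prod_i m_i$ entries, and a rank-one term has $\delta=1+\sum_i(m_i-1)$ parameters, hence $r\geq D/\delta$. For a \emph{generic} complex tensor this count is nearly exact \cite{strassen,lickteig,aop}, and \cite{bc} bounds the generic rank by $D/\delta+\delta$. Exceptional tensors are harder to control. The classical bound for $m\times m\times m$ tensors is $m(m+1)/2$ \cite{as,al,sms}, and \cite{bt} shows in any format that $r$ is at most twice the generic rank. Recently Buczy\'nski and Micha{\l}ek \cite{bm} proved that $r=m^2/3+\mathcal{O}(m^{3/2})$ for $m\times m\times m$ tensors. Their work on three-way tensors is the closest to ours.

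Here we prove that
\[
r\leq D/\delta+n^C\delta
\]
for every order $n\geq3$ and every format with $m_i\geq2$, over $\R$ and $\mathbb{C}$, with an absolute constant $C$. Up to the factor $n^C$, the bound of \cite{bc} for generic tensors thus holds for all tensors. For $m\times m\times m$ tensors the error becomes $\mathcal{O}(m)$. In any higher fixed order it is still $\mathcal{O}(m)$, although the main term grows like $m^{n-1}$. Our decompositions depend analytically on the tensor near zero, and for decompositions that are differentiable at zero we prove a lower bound of the same form. We do not determine the exact value of $r$.

The rest of the paper has four parts. Section \ref{sec:net} introduces the networks and the two notions of rank. Section \ref{sec:tensor} proves the upper bound and its consequences for finite elements. Section \ref{sec:diff} gives the lower bound for differentiable representations, and Section \ref{sec:conclusions} concludes.

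\section{Tensor neural networks}\label{sec:net}
Following \cite{jin}, let ${\rm TNN}^p(h_1,\dots,h_n)$ be the set of functions
\begin{equation}
(\xi_1,\dots,\xi_n)\mapsto\sum_{a=1}^p\prod_{i=1}^n w_i^a\sigma(W_i\xi_i+b_i),
\end{equation}
where $W_i,b_i\in\R^{h_i}$, $w_i^a\in\R^{1\times h_i}$ and $\sigma$ is the ReLU. The number $p$ is the rank of the network.

Let $\T$ be a tensor-type mesh of a box $\Omega\subset\R^n$ with nodes $\xi_{i,1}<\cdots<\xi_{i,m_i}$ in direction $i$, and let $\mathcal{U}_\T$ be the space of continuous piecewise multilinear functions on $\T$. We always assume
\begin{equation}
n\geq3,\qquad 2\leq m_1\leq m_2\leq\cdots\leq m_n.
\end{equation}
Nodal values identify $\mathcal{U}_\T$ with $\R^{m_1}\otimes\cdots\otimes\R^{m_n}$. The $m_i$ neurons $1$ and $\sigma(\xi_i-\xi_{i,k})$, $k<m_i$, form a basis of the univariate finite element space. As in \cite{jin}, a decomposition of the nodal tensor into $p$ products therefore gives a network in ${\rm TNN}^p(m_1,\dots,m_n)$. Its hidden layers are fixed, and its output weights are invertible linear functions of the factors.

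Let $\F$ be $\R$ or $\mathbb{C}$. For $1\leq j\leq n$, denote
\begin{equation}
V_j:=\F^{m_1}\otimes\cdots\otimes\F^{m_j},\qquad D_j:=\prod_{i\leq j}m_i,\qquad \delta_j:=1+\sum_{i\leq j}(m_i-1),\qquad d_j:=\delta-\delta_j,
\end{equation}
so that $D=D_n$ and $\delta=\delta_n$, and put $V:=V_n$. A \emph{point} is a tuple $x=(x_1,\dots,x_j)$ with factors $x_i\in\F^{m_i}$. We write
\begin{equation}
[x]:=x_1\otimes\cdots\otimes x_j,\qquad T(x):=\sum_{i\leq j}x_1\otimes\cdots\otimes x_{i-1}\otimes\F^{m_i}\otimes x_{i+1}\otimes\cdots\otimes x_j.
\end{equation}
The tangent space $T(x)$ is the image of the differential of $x\mapsto[x]$, and $\dim T(x)\leq\delta_j$. For points with $n$ factors, let $\Phi_p(x^1,\dots,x^p):=[x^1]+\cdots+[x^p]$.

\begin{definition}
The maximum rank $r$ is the least $p$ for which $\Phi_p$ maps onto $V$. The differentiable rank $r^*$ is the least $p$ for which $\Phi_p$ has a right inverse that is defined near $0\in V$ and is $\F$-differentiable at $0$.
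\end{definition}

Rank is invariant under scaling, and a tensor is the sum of its $D/m_n$ fibers in the last direction. Hence
\begin{equation}\label{eq:trivial}
r\leq r^*\leq D/m_n.
\end{equation}

\section{Tensor finite elements}\label{sec:tensor}
\subsection{Strict representation}
Our main result is the following.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that, for all $n\geq3$ and all $m_1,\dots,m_n\geq2$, over both $\R$ and $\mathbb{C}$,
\begin{equation}
\frac{D}{\delta}\leq r\leq r^*\leq\frac{D}{\delta}+n^C\delta.
\end{equation}
\end{theorem}

\begin{corollary}\label{cor:tnn}
Let $n\geq3$. If $p\geq D/\delta+n^C\delta$, then ${\rm TNN}^p(m_1,\dots,m_n)\supset\mathcal{U}_\T$. If $p<D/\delta$, then for any $1\leq q\leq\infty$ the space $\mathcal{U}_\T$ is not contained in the $L^q(\Omega)$ closure of the TNNs of rank $p$, even with unrestricted widths.
\end{corollary}

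\begin{corollary}\label{cor:ratio}
Let $n\geq3$, and let $P:=m_1\cdots m_{n-2}$ be the product of all but the two largest dimensions. Then
\begin{equation}
1\leq\frac{r}{D/\delta}\leq1+\sqrt{\frac{n^{C+3}}{P}}.
\end{equation}
In particular $r\sim D/\delta$ whenever $P\to\infty$, whether or not $n$ is fixed.
\end{corollary}

The idea of the proof is to find about $D/\delta$ points whose tangent spaces span $V$ and whose sum has small rank. Since $D$ may be far larger than $\delta^2$, almost no tangent direction can be wasted. We therefore follow the long division of $D$ by $\delta$, taking in one direction of the mesh at a time and carrying the exact remainder to the next. The points added in one step are values of a polynomial map with few terms, which keeps the rank of their sum small.

We start with two elementary lemmas. The first is not new in substance: it extends the doubling argument of \cite{bt}, and regular decompositions of zero also appear in \cite{bm}.

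\begin{lemma}\label{lem:regular}
If $T(z^1)+\cdots+T(z^p)=V$ and $[z^1]+\cdots+[z^p]$ has rank $k$, then $r^*\leq p+k$.
\end{lemma}
\begin{proof}
Append $k$ points that cancel the sum. At the resulting tuple, $\Phi_{p+k}$ vanishes and its differential is onto. The inverse function theorem gives an analytic right inverse near $0$.
\end{proof}

\begin{lemma}\label{lem:runs}
Suppose that the sequence $g_0,\dots,g_d\in\F^m$ changes its value at most $L$ times. Then for $\epsilon>0$ there are polynomial maps $w_\epsilon:\F\to\F^m$ of degree at most $L$ and nonzero scalars $c_{i,\epsilon}$ such that $c_{i,\epsilon}w_\epsilon(\epsilon^{-2i})\to g_i$ for every $i$ as $\epsilon\to0$.
\end{lemma}
\begin{proof}
Let $0=b_0<b_1<\cdots$ be the indices at which the constant stretches begin, and put
\[
w_\epsilon(\theta):=\sum_k g_{b_k}\prod_{l=1}^k\left(\epsilon^{2b_l-1}\theta\right).
\]
At $\theta=\epsilon^{-2i}$ the $l$-th factor tends to infinity if $b_l\leq i$, and to zero otherwise. The dominating coefficient thus belongs to the last $k$ with $b_k\leq i$. Divide by it.
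\end{proof}

\subsection{Construction of the points}
Only finitely many formats have $\delta<10^4$, and \eqref{eq:trivial} covers them if $C$ is large. We assume $\delta\geq10^4$ for the rest of the proof. The notation $A\lesssim B$ means $A\leq n^cB$ for an absolute constant $c$. For $j\leq n-1$ we have $d_j\geq m_n-1$, so that
\begin{equation}\label{eq:d}
\delta\leq2nd_j.
\end{equation}

Put $Q:=10n^2\delta$ and $\rho_1:=m_1$. For the \emph{levels} $j=2,\dots,n-1$ we define quotients $s_j$ and remainders $\rho_j$ by
\begin{equation}\label{eq:division}
m_j\rho_{j-1}=s_j\delta+\rho_j
\end{equation}
and the following rules.
\begin{itemize}
\item Level $j$ is \emph{early} if $j\leq3$ or $D_{j-1}<Q$. Then $s_j:=\max\{0,\lfloor(m_j\rho_{j-1}-Q)/\delta\rfloor\}$.
\item Otherwise level $j$ is \emph{late}, and $s_j$ is the least integer with $\rho_j\leq\rho_{j-1}d_j/d_{j-1}$.
\end{itemize}

\begin{lemma}\label{lem:arith}
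These numbers have the following properties.
\begin{itemize}
\item[(a)] $0<\rho_j\leq Q+\delta$, and either $\rho_j=D_j$ or $\rho_j\geq4n\delta$. The latter holds if $s_j>0$. Every late level has $s_j>0$, and at most two early levels do.
\item[(b)] For $3\leq j\leq n-1$,
\begin{equation}\label{eq:capacity}
\left\lceil\frac{\rho_{j-1}}{\delta}\right\rceil(\delta_{j-1}-1)+\left\lceil\frac{m_j\rho_{j-1}}{\delta}\right\rceil\leq\rho_{j-1}.
\end{equation}
\end{itemize}
\end{lemma}
\begin{proof}
(a) The early levels come first. By induction, each of them has $\rho_j=D_j<Q$ or $Q\leq\rho_j<Q+\delta$, and the second case occurs when $s_j>0$. In that case $D_j\geq Q$, so all the subsequent levels beyond the third are late.

At a late level, $\rho_j<\rho_{j-1}$ and thus $s_j>0$. Moreover
\[
\rho_j/d_j>\rho_{j-1}/d_{j-1}-\delta/d_j\geq\rho_{j-1}/d_{j-1}-2n.
\]
Before the first late level this ratio is at least $Q/\delta=10n^2$. It therefore stays above $8n^2$, and \eqref{eq:d} gives $\rho_j\geq4n\delta$.

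(b) Write $\rho=\rho_{j-1}$, $\Delta=\delta_{j-1}-1$, $m=m_j$ and $d=d_j$, so that $\delta=\Delta+m+d$. By integrality we may drop the second ceiling in \eqref{eq:capacity}. Hence a sufficient condition is
\begin{equation}\label{eq:suff}
\Delta\delta\leq\rho d.
\end{equation}
It holds if $\rho\geq4n\delta$, so assume $\rho=D_{j-1}$.

Suppose that $\rho\leq\delta$. The first ceiling is then $1$, and $m\leq\delta/2$ because $d\geq m-1$ and $\Delta\geq2$. Also $\Delta\leq\rho/2$: for two factors this is $(m_1-2)(m_2-2)\geq0$, and further factors preserve it. This gives \eqref{eq:capacity}.

Suppose that $\rho>\delta$. If $d\geq\Delta$, then \eqref{eq:suff} is clear, so let $d<\Delta$. Then $m\leq\Delta$ and $\delta<3\Delta$. Put $w:=m_{j-1}-1\leq d$ and $E:=D_{j-2}$. It suffices to prove
\begin{equation}\label{eq:suff2}
3\Delta^2\leq Ew^2.
\end{equation}
We have $E\geq4$, since otherwise $j=3$, $m_1\leq3$ and $\rho=m_1m_2\leq m_1+3m_2-3\leq\delta$. Thus \eqref{eq:suff2} holds if $\Delta\leq1.1w$. If $\Delta>1.1w$, then $E>\Delta-w>\Delta/11>\delta/33>256$. In this range $3(1+\log_2E)^2\leq E$, and \eqref{eq:suff2} follows from $\Delta\leq(j-1)w\leq(1+\log_2E)w$.
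\end{proof}

Let $C_0$ be a sufficiently large absolute constant, and define
\begin{equation}
L_j:=\left\lceil\frac{n^{C_0}\delta}{\rho_{j-1}}\right\rceil,\qquad
K_j:=\begin{cases}
m_j,&s_j=0,\\
L_j,&s_j>0\text{ and $j$ is early},\\
1,&j\text{ is late}.
\end{cases}
\end{equation}
Several counts below are $\lesssim\delta/\rho_{j-1}$ with constants independent of $C_0$, and $C_0$ is chosen so that they are at most $L_j$. Note that $1\lesssim\delta/\rho_{j-1}$.

With $v(\tau_1):=(1,\tau_1,\dots,\tau_1^{m_1-1})^T$ and matrices $P_i\in\F^{m_i\times K_i}$, denote
\begin{equation}
\gamma_j(\tau):=(v(\tau_1),P_2\tau_2,\dots,P_j\tau_j),\qquad\tau=(\tau_1,\dots,\tau_j)\in\F\times\F^{K_2}\times\cdots\times\F^{K_j}.
\end{equation}
Then $[\gamma_j(\tau)]$ is a sum of $\mu_j:=m_1K_2\cdots K_j$ terms, each of which is a monomial in $\tau$ times a product tensor. We have
\begin{equation}\label{eq:mu}
\mu_j\lesssim\rho_j.
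\end{equation}
Indeed, $\mu_1=\rho_1$, and the ratio $\mu_j/\rho_j$ does not change when $s_j=0$. It grows by a factor $\lesssim1$ at each of the at most two early levels with $s_j>0$. At the late levels $\mu_j\lesssim\delta$ is constant and $\rho_j\geq\delta$.

Let $Y_j:=\prod_{i>j}\{1,\dots,m_i\}$, and write $y'\sim y$ if two elements differ in exactly one coordinate. Each $y\in Y_j$ has $d_j$ such neighbors. The symbol $e_y$ stands for the coordinate vectors $e_{y_{j+1}},\dots,e_{y_n}$, or for their tensor product. A \emph{product function} on $Y_j$ has the form $y\mapsto\prod_{i>j}\varphi_i(y_i)$. On a given $y$ and its neighbors, it can take arbitrarily prescribed nonzero values.

For each level $j$ we take new parameters:
\begin{itemize}
\item vectors $\lambda_1,\dots,\lambda_{s_j}$ in the domain of $\gamma_{j-1}$;
\item maps $\ell_0,\dots,\ell_{G-1}$ from $Y_j$ to that domain whose entries are product functions, where $G:=30n^3$;
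\item a product function $\theta$ on $Y_j$, and polynomial maps $w_1,\dots,w_{s_j}:\F\to\F^{m_j}$ of degree at most $L_j$.
\end{itemize}
With $\circ$ denoting the entrywise product, put
\begin{equation}\label{eq:points}
x^j_{a,y}:=\Big(\gamma_{j-1}\big(\lambda_a\circ\ell_{a\bmod G}(y)\big),\ w_a(\theta(y))\Big),\qquad1\leq a\leq s_j,\quad y\in Y_j.
\end{equation}
The points of level $j$ are $(x^j_{a,y},e_y)$, with one modification. At level $2$, the third factor $e_{y_3}$ is replaced by
\begin{equation}
e_{y_3}+\beta_ae_{y_3+1},
\end{equation}
where the $\beta_a$ are further parameters and the index is taken modulo $m_3$. Finally we add $\rho_{n-1}$ \emph{closing points} $(\gamma_{n-1}(\tau^b),e_1)$. Denote the whole family by $Z$.

\begin{lemma}\label{lem:cost}
For all values of the parameters, $|Z|\leq D/\delta+\rho_{n-1}$ and ${\rm rank}\sum_{z\in Z}[z]\lesssim\delta$.
\end{lemma}
\begin{proof}
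Multiplying \eqref{eq:division} by $|Y_j|$ and summing gives $D=\delta\sum_js_j|Y_j|+\rho_{n-1}m_n$, which proves the first claim.

Write $[\gamma_{j-1}(\tau)]=\sum_\alpha\tau^\alpha A_\alpha$ with $\mu_{j-1}$ product tensors $A_\alpha$, and $w_a(\theta)=\sum_k\theta^kw_{a,k}$. Then
\begin{equation}
\sum_{a,y}[x^j_{a,y}]\otimes e_y=\sum_{\kappa=0}^{G-1}\sum_\alpha\sum_{k=0}^{L_j}A_\alpha\otimes\Big(\sum_{a\equiv\kappa\bmod G}\lambda_a^\alpha w_{a,k}\Big)\otimes\Big(\sum_y\ell_\kappa(y)^\alpha\theta(y)^ke_y\Big).
\end{equation}
The last bracket is a product tensor, because its coefficients form a product function. By \eqref{eq:mu} the rank is at most $G\mu_{j-1}(L_j+1)\lesssim\delta$. The modification at level $2$ adds one more sum of the same kind. There are fewer than $n$ levels, and $\rho_{n-1}\lesssim\delta$ closing points.
\end{proof}

\subsection{Spanning of the tangent spaces}
It remains to choose the parameters so that the tangent spaces at $Z$ span $V$. A statement holds \emph{generically} if it holds outside the zero set of a nonzero polynomial in the parameters. Each spanning statement below says that a polynomial matrix has full row rank. It holds generically as soon as it holds for one choice of parameters, and finitely many such statements hold simultaneously. We may therefore use a different choice for each $y$. The reduction to slices is in the spirit of \cite{aop}, and the use of dominating terms is in the spirit of \cite{draisma}.

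A \emph{free point} of level $j$ is a point $\gamma_j(\tau)$ with its own new parameter $\tau$.

We will use Lemma \ref{lem:runs} as follows. Fix $y\in Y_j$, and list it and its neighbors as $y^0=y,y^1,\dots,y^{d_j}$. Assign a \emph{target} in $\F^{m_j}$ to each $x^j_{a,y^i}$ and to finitely many free points of level $j$. Call the targets \emph{admissible} if
\begin{itemize}
\item for each $a$, the target of $x^j_{a,y^i}$ changes at most $L_j$ times as $i$ increases;
\item the targets of the free points span a space of dimension at most $K_j$.
\end{itemize}
In this case, take $\theta(y^i)=\epsilon^{-2i}$, choose each $w_a$ by Lemma \ref{lem:runs}, and choose $P_j$ and the last components $\tau_j$ of the free parameters to match the remaining targets. Up to nonzero scalars, the $j$-th factors tend to their targets as $\epsilon\to0$. The other factors and the points of lower levels are not affected. Since spanning is an open condition, it is enough to verify it with the $j$-th factors replaced by admissible targets.

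The next lemma is used to produce admissible targets.

\begin{lemma}\label{lem:cut}
Let $s_j>0$, and let $q_1,\dots,q_{m_j}$ be integers in $[0,\rho_{j-1}]$ whose sum is at least $s_jd_j/2$. A list of $\sum_cq_c$ items can be cut into consecutive segments of lengths $q_c$, taken in a suitable order, so that any block of at most $Q+\delta$ consecutive items meets $\lesssim\delta/\rho_{j-1}$ segments.
\end{lemma}
\begin{proof}
Write $\rho=\rho_{j-1}$. Since $m_j\rho=s_j\delta+\rho_j\lesssim s_jd_j$, the mean $\bar q$ of the $q_c$ satisfies $\rho\lesssim\bar q$. Order the indices greedily: if the current sum of the deviations $q_c-\bar q$ is nonpositive, take a nonnegative deviation next, and otherwise take a negative one. All the partial sums lie in $[-\rho,\rho]$, so $k$ consecutive segments have total length at least $k\bar q-2\rho$. A block thus meets at most $2+(Q+\delta+2\rho)/\bar q\lesssim\delta/\rho$ segments.
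\end{proof}

The first two directions need special care, because tangent spaces of rank-one matrices overlap. This is the reason for the parameters $\beta_a$. If $\beta\neq\beta'$, then
\begin{equation}\label{eq:shift}
x_1\otimes x_2'\otimes e_{c+1}\in T(x_1,x_2,e_c+\beta e_{c+1})+T(x_1',x_2',e_c+\beta'e_{c+1}),
\end{equation}
since the two spaces contain $x_1\otimes x_2'\otimes(e_c+\beta e_{c+1})$ and $x_1\otimes x_2'\otimes(e_c+\beta'e_{c+1})$, respectively. The directions lost in one slice are thus recovered in the next.

Let $\bar t_2:=\lceil\rho_2/\delta\rceil$ if $n\geq4$, and $\bar t_2:=0$ if $n=3$. For integers $0\leq t,t^-\leq\bar t_2$, put $\nu:=s_2+t$, $\nu^-:=s_2+t^-$ and
\begin{equation}
f(t,t^-):=\rho_2-t(\delta_2-1)+\nu(\nu-1)-\nu^-(\nu^--1).
\end{equation}
We claim that
\begin{equation}\label{eq:half}
\nu,\nu^-\leq m_1/2.
\end{equation}
For $n=3$ this follows from $s_2\leq D_2/\delta$ and $\delta\geq2m_2$. For $n\geq4$ both numbers are at most $\lceil D_2/\delta\rceil$, and $\delta\geq m_1+3m_2-3$. This ceiling is $1$ if $m_1=2$, and at most $\lceil m_1/3\rceil\leq m_1/2$ otherwise.

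Increasing $t$ by one changes $f$ by $2\nu-(m_1+m_2-2)\leq0$. Hence $f$ is nonincreasing in both variables, and
\begin{equation}\label{eq:f}
\rho_2-\bar t_2(\delta_2-1)\leq f(t,t^-)\leq\rho_2.
\end{equation}

\begin{lemma}\label{lem:two}
Let $y\in Y_2$, and let $y^-$ be obtained by lowering $y_3$ by one modulo $m_3$. Let $0\leq t,t^-\leq\bar t_2$ with $f(t,t^-)\geq t+t^-$, and take $f(t,t^-)$ free points of level $2$. Form three families:
\begin{itemize}
\item $I$ consists of all the $x^2_{a,y}$ and $t$ free points;
\item $I^-$ consists of all the $x^2_{a,y^-}$ and $t^-$ other free points;
\item $J$ consists of the remaining free points and all the $x^2_{a,y'}$ with $y'\sim y$, $y'\neq y^-$.
\end{itemize}
Then generically
\begin{equation}\label{eq:two}
\sum_{x\in I}T(x)+\sum_{x,x'\in I^-}\F\,x_1\otimes x_2'+\sum_{x\in J}\F[x]=V_2.
\end{equation}
\end{lemma}
\begin{proof}
The first factors of all these points are values of $v$, at arguments that are distinct polynomials in the parameters. Choose the parameters so that the arguments are distinct numbers. Any $m_1$ of the first factors then form a basis, by the Vandermonde determinant.

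By \eqref{eq:half} we can give the $\nu+\nu^-$ points of $I\cup I^-$ distinct targets $e_c\in\F^{m_2}$. Put
\[
q_c:=\begin{cases}
0,&e_c\text{ is the target of a point of }I,\\
m_1-\nu-\nu^-,&e_c\text{ is the target of a point of }I^-,\\
m_1-\nu,&\text{otherwise}.
\end{cases}
\]
These numbers lie in $[0,\rho_1]$. Using $\rho_2=D_2-s_2(\delta_2+d_2)$, we find
\[
\sum_cq_c=(m_1-\nu)(m_2-\nu)-(\nu^-)^2=s_2(d_2-1)+f(t,t^-)-t-t^-=|J|.
\]

We give the target $e_c$ to exactly $q_c$ points of $J$. If $s_2=0$, any such assignment is admissible. If $s_2>0$, then $m_2^2\geq Q$, so $d_2\geq2$ and $|J|\geq s_2d_2/2$. Take $y^1=y^-$, and list $J$ by increasing $a$, then by the order of the neighbors, with the free points last. Cut this list by Lemma \ref{lem:cut}. The points with a given $a$ form a block of fewer than $\delta$ items, and the free points form a block of at most $\rho_2$ items by \eqref{eq:f}. Since $t,t^-\lesssim1$, the targets are admissible.

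Now replace the second factors by their targets. If $e_c$ is the target of $x\in I$, then $T(x)\supset\F^{m_1}\otimes e_c$. For any other $c$, the left side of \eqref{eq:two} contains $x_1\otimes e_c$ for $m_1$ different points $x$. These are the points of $I$, the $q_c$ points of $J$ with target $e_c$, and also the points of $I^-$ if $e_c$ is one of their targets. So it contains $\F^{m_1}\otimes e_c$ in this case too.
\end{proof}

For $3\leq j\leq n-1$, every point of level at most $j$ has the form $(x,e_{y'})$, where $x$ has $j$ factors and $y'\in Y_j$. Summing over these points, define
\begin{equation}
U_j(y):=\sum_{y'=y}T(x)+\sum_{y'\sim y}\F[x]\subset V_j,\qquad y\in Y_j.
\end{equation}
Then $U_j(y)\otimes e_y\subset\sum_{z\in Z}T(z)$. For $j\geq4$, the points of level less than $j$ contribute exactly
\begin{equation}\label{eq:old}
\bigoplus_{c=1}^{m_j}U_{j-1}(c,y)\otimes e_c
\end{equation}
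to $U_j(y)$.

\begin{lemma}\label{lem:induction}
Let $3\leq j\leq n-1$, $y\in Y_j$ and $0\leq t\leq\lceil\rho_j/\delta\rceil$. Then $\rho_j\geq t\delta_j$, and for free points $x^1,x^2,\dots$ of level $j$, generically
\begin{equation}\label{eq:induction}
U_j(y)+\sum_{b=1}^tT(x^b)+\sum_{b=t+1}^{\rho_j-t(\delta_j-1)}\F[x^b]=V_j.
\end{equation}
\end{lemma}
\begin{proof}
We use induction on $j$. Write $m=m_j$, $s=s_j$, $d=d_j$, $\rho=\rho_{j-1}$ and $\bar t=\lceil\rho/\delta\rceil$. Call the $s$ points $x^j_{a,y}$ and the first $t$ free points \emph{marked}, since they enter \eqref{eq:induction} with their tangent spaces. Call the points $x^j_{a,y'}$, $y'\sim y$, and the other free points \emph{unmarked}. We distribute all of them among the slices $V_{j-1}\otimes e_c$, $1\leq c\leq m$.

\emph{Step 1: the marked points.} By \eqref{eq:division}, their number $S:=s+t$ satisfies $S\leq\lceil m\rho/\delta\rceil\leq m\bar t$. Assign $t_c\leq\bar t$ of them to slice $c$.

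At an early level any such assignment will do. At a late level, slice $1$ receives the $t$ marked free points and $k:=\max\{0,s-(m-1)\bar t\}$ other marked points, and the rest go to the other slices. This is possible because $t\leq\bar t$ and $S\leq m\bar t$.

Put $f_c:=\rho-t_c(\delta_{j-1}-1)$ if $j\geq4$, and $f_c:=f(t_c,t_{c-1})$ if $j=3$, with cyclic indices. By \eqref{eq:capacity} and \eqref{eq:f}, the numbers $q_c:=f_c-S$ lie in $[0,\rho]$. For $j=3$ the quadratic terms cancel in the sum over $c$. Hence in both cases
\begin{equation}\label{eq:count}
\sum_cq_c=m\rho-S\delta_j=sd+(\rho_j-t\delta_j).
\end{equation}
If $s=0$, this proves $\rho_j\geq t\delta_j$. If $s>0$, then $\rho_j\geq4n\delta$, so $\rho_j-t\delta_j\geq\rho_jd/\delta-\delta\geq0$. The right side of \eqref{eq:count} is therefore the number of unmarked points.

\emph{Step 2: the unmarked points.} We assign exactly $q_c$ of them to slice $c$. If $s=0$, this is done arbitrarily. At an early level with $s>0$, list them by increasing $a$, then by the order of the neighbors, with the free points last, and cut the list by Lemma \ref{lem:cut}.

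At a late level, we first put all the unmarked free points into slice $1$. To see that they fit, let $\eta:=(\rho-\rho_j)/\delta$. Then $s=(m-1)\rho/\delta+\eta$, so $k\leq\eta$. The rule $\rho_j\leq\rho d_j/d_{j-1}$ gives $(m-1)\rho/\delta\leq\eta d_{j-1}$. Therefore
\[
s+k(\delta_{j-1}-1)\leq\eta d_{j-1}+\eta\delta_{j-1}=\rho-\rho_j,
\]
and
\[
q_1=\rho-t\delta_{j-1}-s-k(\delta_{j-1}-1)\geq\rho_j-t\delta_j.
\]
We then lower $q_1$ by the number of points just placed, and distribute the other $sd$ points by Lemma \ref{lem:cut} as before.

Give each point assigned to slice $c$ the target $e_c$. In every case these targets are admissible. At an early level they remain so if the targets of the marked points are changed arbitrarily, because $t\lesssim1$.

\emph{Step 3: each slice sees free points.} Fix $c$. Consider all the $S$ marked points and the $q_c$ unmarked points assigned to $c$. Deleting their last factors leaves $f_c$ points of the form $\gamma_{j-1}(\tau)$. We claim that their arguments $\tau$ can be prescribed arbitrarily, as long as all the entries are nonzero.

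This is clear for the free points. The unmarked points $x^j_{a,y'}$ assigned to $c$ involve at most $\rho/d+2\leq G$ consecutive indices $a$, which are distinct modulo $G$. Take every entry of every $\ell_\kappa(y)$ equal to $1$. The vectors $\lambda_a$ then set the arguments of the marked points, and the values $\ell_\kappa(y')$ set those of the unmarked ones. This proves the claim.

Consequently, a generic statement about $f_c$ free points of level $j-1$ holds generically for these $f_c$ points. We may assume it for all $c$ at once.

\emph{Step 4: the case $j\geq4$.} Replace the $j$-th factors by their targets. A marked point $(x,e_c)$ has tangent space $T(x)\otimes e_c+[x]\otimes\F^m$, so it contributes $[x]$ to every slice. Together with \eqref{eq:old}, slice $c$ receives $U_{j-1}(c,y)$, the $f_c$ points of Step 3, and the tangent spaces at $t_c\leq\bar t$ of them. These span $V_{j-1}$ by the induction hypothesis.

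\emph{Step 5: the case $j=3$.} Let $\zeta\neq0$ and take $\beta_a=a\zeta$. Change the targets of the marked points assigned to $c$ to $e_c+(s_2+i)\zeta e_{c+1}$, $1\leq i\leq t_c$. Replace the third factors of the marked and unmarked points by their targets.

Let $I_c$ consist of the points $x^2_{a,(c,y)}$ and the first two factors of the marked points assigned to $c$. The corresponding third factors have the form $e_c+\beta e_{c+1}$ with distinct $\beta$. Hence the left side of \eqref{eq:induction} contains
\[
x_1\otimes x_2'\otimes e_{c+1},\qquad x,x'\in I_c.
\]
For two different points this is \eqref{eq:shift}, and for $x=x'$ it is a tangent vector in the third direction.

Adjoin these vectors, which do not depend on $\zeta$, to the natural generators of the left side of \eqref{eq:induction}. The resulting list depends continuously on $\zeta$. At $\zeta=0$, its span contains in slice $c$ the left side of \eqref{eq:two} at the index $(c,y)$, with $I=I_c$, $I^-=I_{c-1}$, and the $f_c$ points of Step 3 as the free points. Since $f_c\geq S\geq t_c+t_{c-1}$, Lemma \ref{lem:two} shows that every slice is spanned. The list thus spans $V_3$ for small $\zeta\neq0$ as well.
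\end{proof}

\textbf{Proof of Theorem \ref{thm:main}.}
The tangent space at a closing point contains $[\gamma_{n-1}(\tau^b)]\otimes e_c$ for every $c\in Y_{n-1}$. So the closing points supply $\rho_{n-1}$ free points of level $n-1$ to each slice.

If $n\geq4$, Lemma \ref{lem:induction} with $j=n-1$ and $t=0$ gives $\sum_{z\in Z}T(z)=V$ generically. If $n=3$, take $\beta_a=a\zeta$ and argue as in Step 5, using \eqref{eq:shift} and Lemma \ref{lem:two} with $t=t^-=0$ and $f(0,0)=\rho_2$. The same conclusion follows. Lemmas \ref{lem:regular} and \ref{lem:cost} now give $r^*\leq D/\delta+n^C\delta$.

For the lower bound, the differential of $\Phi_p$ has rank at most $p\delta$ everywhere. If $p\delta<D$, the components of this polynomial map are algebraically dependent, so its image lies in a proper algebraic subset of $V$. Hence $r\geq D/\delta$.
\hfill$\square$

\medskip
\textbf{Proof of Corollaries \ref{cor:tnn} and \ref{cor:ratio}.}
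The inclusion in Corollary \ref{cor:tnn} follows from Section \ref{sec:net}. For the second claim, let $\Pi$ be the tensor product of the $L^2$ projections onto the univariate finite element spaces. It is continuous on $L^q(\Omega)$, it fixes $\mathcal{U}_\T$, and it maps a TNN of rank $p$ to a tensor of rank at most $p$. If $p\delta<D$, these tensors lie in a proper algebraic subset, so they are not dense.

By \eqref{eq:trivial} and Theorem \ref{thm:main}, the number $r\delta/D-1$ is at most each of
\[
\frac{\delta-m_n}{m_n}\leq\frac{nm_{n-1}}{m_n}\qquad\text{and}\qquad\frac{n^C\delta^2}{D}\leq\frac{n^{C+2}m_n}{Pm_{n-1}}.
\]
Their geometric mean gives the bound in Corollary \ref{cor:ratio}. Its last claim follows from $n\leq2+\log_2P$.
\hfill$\square$

\begin{remark}
The complex generic rank and all the real typical ranks lie between $D/\delta$ and the maximum rank. Thus any two of these numbers and the two maximum ranks differ by at most $n^C\delta$.
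\end{remark}

\begin{remark}
We have not optimized $C$, and for small formats the earlier bounds are better. Some hypothesis such as $P\to\infty$ is needed in Corollary \ref{cor:ratio}. For complex $2\times m\times m$ tensors, it is classical that the generic rank is $m$ while the maximum rank is $\lfloor3m/2\rfloor$.
\end{remark}

\subsection{Example}
Consider a mesh with $m$ nodes in every direction. For fixed $n\geq3$, the least rank of a TNN that represents $\mathcal{U}_\T$ is
\begin{equation}
r=\frac{m^n}{nm-n+1}+\mathcal{O}(m).
\end{equation}
This determines all the terms of its expansion down to $m^2$. For $n=3,4,5$ we obtain, respectively,
\[
\frac{m^2}{3}+\mathcal{O}(m),\qquad\frac{m^3}{4}+\frac{3m^2}{16}+\mathcal{O}(m),\qquad\frac{m^4}{5}+\frac{4m^3}{25}+\frac{16m^2}{125}+\mathcal{O}(m).
\]
At the other extreme, let the mesh be a single cell in high dimension. Then every $m_i$ equals $2$, and $r=2^n/(n+1)+\mathcal{O}(n^{C+1})$.

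\section{Differentiable representation}\label{sec:diff}
Over $\R$, the number $r^*$ is the least rank for which the output weights of the network in Section \ref{sec:net} can be chosen as a function of $u\in\mathcal{U}_\T$ that is differentiable at $u=0$. For this quantity the linear term in Theorem \ref{thm:main} has the correct order.

\subsection{Lower bound}
\begin{theorem}\label{thm:diff}
For all $n\geq3$ and $2\leq m_1\leq\cdots\leq m_n$, over both $\R$ and $\mathbb{C}$,
\begin{equation}
\min\left\{\frac{D}{m_n},\ \frac{D}{\delta}+\frac{\delta}{4(n+1)^2}\right\}\leq r^*\leq\min\left\{\frac{D}{m_n},\ \frac{D}{\delta}+n^C\delta\right\}.
\end{equation}
\end{theorem}
\begin{proof}
The upper bound is already proved. Let $p=r^*$ and assume $p<D/m_n$. Evaluate the right inverse at $0$ and apply the chain rule. This gives points $x^1,\dots,x^p$ with
\[
\sum_a[x^a]=0,\qquad\sum_aT(x^a)=V.
\]
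Call a point degenerate if one of its factors is zero, and let $k$ be the number of such points. Their tangent spaces have dimension at most $m_n\leq\delta-(m_{n-1}-1)$. Let $A_i$ be the span of the $i$-th factors of the other points, and put $\alpha_i:=\dim A_i$.

A tuple of matrices $M=(M_1,\dots,M_n)$ acts linearly on $V$ by
\[
M\cdot[x]:=\sum_ix_1\otimes\cdots\otimes M_ix_i\otimes\cdots\otimes x_n\in T(x).
\]
Since $\sum_a[x^a]=0$, the tuple $(M\cdot[x^a])_a$ lies in the kernel of the surjection $\bigoplus_aT(x^a)\to V$. If this tuple vanishes, then $M_ix_i^a\in\F x_i^a$ for every $i$ and every nondegenerate point. This imposes at least $\alpha_i(m_i-1)$ independent conditions on $M_i$. The kernel thus has dimension at least $\sum_i\alpha_i(m_i-1)$, and
\begin{equation}\label{eq:loss}
p\delta-D\geq k(m_{n-1}-1)+\sum_i\alpha_i(m_i-1).
\end{equation}

For at least one $i\in\{n-1,n\}$, the $i$-th factors of all the $p$ points span $\F^{m_i}$. Otherwise, contraction with a suitable nonzero linear form in each of these two directions would annihilate every $T(x^a)$. For this $i$ we have $\alpha_i+k\geq m_{n-1}$, so \eqref{eq:loss} gives
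\begin{equation}\label{eq:loss1}
p\delta-D\geq m_{n-1}(m_{n-1}-1).
\end{equation}

Next, put $b:=m_n-\alpha_n$, and suppose that $b\geq m_{n-1}$. The image of each $T(x^a)$ in $V_{n-1}\otimes(\F^{m_n}/A_n)$ then has dimension at most $b$. Indeed, for a nondegenerate point only the last direction survives, and for a degenerate point at most one direction is nonzero. These images span a space of dimension $bD/m_n$, which contradicts $p<D/m_n$. Therefore $\alpha_n>m_n-m_{n-1}$, and
\begin{equation}\label{eq:loss2}
p\delta-D\geq(m_n-m_{n-1})(m_n-1).
\end{equation}

Use \eqref{eq:loss1} if $m_{n-1}-1\geq(m_n-1)/2$, and \eqref{eq:loss2} otherwise. In both cases $p\delta-D\geq(m_n-1)^2/4$. Since $\delta\leq(n+1)(m_n-1)$, the lower bound follows.
\end{proof}

\subsection{Example}
With $m$ nodes in every direction we have $\delta\geq2m$, so $D/m-D/\delta\geq m^{n-1}/2$. The second entry is then the smaller one on the left of Theorem \ref{thm:diff}. For fixed $n\geq3$ this gives
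\begin{equation}
r^*=\frac{m^n}{nm-n+1}+\Theta(m).
\end{equation}
In particular, no choice of points in Lemma \ref{lem:regular} can reduce the error for $r$ to $o(m)$. This lower bound concerns $r^*$ only, and $r$ itself may be smaller.

\section{Conclusions}\label{sec:conclusions}
We studied the rank that tensor neural networks need to represent tensor finite element spaces, which is the maximum tensor rank. For every order $n\geq3$ and every format, it exceeds the parameter count $D/\delta$ by at most $n^C\delta$. Strict representation thus costs at most this many more terms than any representation in an $L^q$ sense. When the weights must be differentiable at the zero function, a linear excess is necessary in each fixed dimension, unless the trivial representation is smaller. Whether the maximum rank equals the generic rank for large balanced formats is left open.

\end{document}
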